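# Separating Nonresponse Bias from Time Effects Without Randomizing Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Late respondents can differ from early respondents because they are different people or because they answer later. We show that these explanations can be separated when all subjects receive the same requests. Time may transform each continuously distributed answer by an unknown increasing function, and response timing may depend on the answers through $K$ unknown indices. Under smoothness and relevance conditions, $K+1$ questions and $2K+1$ requests identify each complier group's answer distribution at each date, for every response mechanism and almost every population. Neither number can be lowered. With one index, a probit selection equation then identifies population means. For two bounded questions and three requests, we obtain root-$N$ estimators under further regularity conditions. We also prove an identification result for a categorical answer recorded alongside two continuous covariates.

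## 1 Introduction

Surveys often stay in the field for weeks, and their reminders bring in subjects who ignored the first invitation. Analysts compare these late respondents with early ones to learn about people who never respond. The comparison is ambiguous. Late respondents are different people, but they also answer on a different date and after being asked more often. Lower reported earnings among them may mean that low earners are hard to reach, or that earnings fell during the survey. The two readings call for different corrections.

Harris, Eckhardt, and Goldfarb (2024), henceforth HEG, give conditions under which accumulated requests are valid instruments. These require that potential responses not vary systematically with time. HEG also observe that randomizing the number of requests, as in DiNardo et al. (2021), does not repair a failure of this requirement. Our starting point is that surveys record more than one variable, and that time and selection can act differently on their joint distribution. In our model, time moves each answer along its own scale, while selection reweights subjects along the few dimensions that govern response. If the time effects are undone correctly, the population density cancels from the ratio of any two complier groups' densities, leaving a function of those few dimensions. If they are undone incorrectly, it typically does not cancel.

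HEG is the closest earlier work. Behaghel et al. (2015), Dutz et al. (2021), and Miao, Li, and Sun (2021) also learn about selection from response timing, and they treat a subject's answer as the same whenever it is collected. Selection models without exclusion restrictions yield bounds (Honoré and Hu, 2020), or use restrictions at infinity (D'Haultfœuille and Maurel, 2013) or linear outcome equations (Pan and Zhang, 2024; Kim and Lee, 2025). Psychometricians face a parallel problem in separating item shifts from group differences (Bechger and Maris, 2015), usually resolved by assuming that some or most items do not shift (Chen et al., 2023). We allow every answer to shift nonparametrically. We take our form of time effect from Athey and Imbens (2006), but have no control group. As in Ekeland, Heckman, and Nesheim (2004) and Zhang and Hyvärinen (2009), identification is generic and fails in the linear normal case.

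Our main result determines how many questions and requests are needed. Suppose that answers are continuously distributed, that time transforms each by a smooth increasing function, and that response timing depends on them through $K$ indices, with different requests selecting differently. Time effects and local average responses are then identified, for every such response mechanism and almost every smooth population, if and only if there are at least $K+1$ questions and $2K+1$ requests. With a single index of response aversion, this means two questions and three requests. "Almost every" means that any smooth positive population density is identified with probability one after it is mixed with a random, arbitrarily small normal mixture. These assumptions restrict the form of time dependence, so the result does not contradict HEG's observation about the unrestricted case.

In Section 2.4, we add a selection equation with a known link, such as the probit, and identify the population distribution at each date. For two bounded questions and three requests, we give asymptotically normal root-$N$ estimators under additional regularity. In Section 3, we turn to data of the kind HEG analyze. Three requests and two continuous covariates generically identify date-specific misclassification of a categorical answer, provided it does not depend on those covariates. Appendix A proves the estimation result.

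## 2 Correcting Nonresponse When Answers Change

Each of $N$ randomly sampled subjects is sent one request in each period $t=1,\dots,T$ until they respond, with $T\ge2$. The survey has $J$ questions. Let $Y_{it}\in\mathbb R^J$ be the answers that subject $i$ would give in period $t$. Let $\tau_i$ be the period of response, with $\tau_i=\infty$ for nonrespondents. We observe $\tau_i$ and, when it is finite, $Y_{i\tau_i}$.

Subjects with $\tau_i=r$ are the *compliers* with request $r$. Their *local average response* at date $t$ is
$$\mathrm{LAR}_t(r)=\mathbb E[Y_{it}\mid\tau_i=r].$$
Only the case $t=r$ is observed. The contrast between late and early respondents is
$$\mathrm{LAR}_r(r)-\mathrm{LAR}_1(1)=\underbrace{\mathrm{LAR}_1(r)-\mathrm{LAR}_1(1)}_{\text{selection}}+\underbrace{\mathrm{LAR}_r(r)-\mathrm{LAR}_1(r)}_{\text{time effect}}.$$
HEG's conditions set the last term to zero. We aim to identify both terms. Throughout, time effects include any direct effect of repeated requests on answers.

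### 2.1 Modeling Time Effects and Nonresponse

Call a map $h$ *itemwise* if $h(w)=(h_1(w_1),\dots,h_J(w_J))$ and each component has a positive derivative. We write $Y_{it}=h_t(W_{it})$, where the *time effect* $h_t=(h_{t1},\dots,h_{tJ})$ is itemwise and $h_1$ is the identity. Thus $W_{it}$ expresses the answers on the scale of the first period.

The *population* is the density $\pi$ of $W_{i1}$. The *response mechanism* consists of the functions $s_t(w)=\Pr(\tau_i=t\mid W_{i1}=w)$. Let $p_t$ be the observed density of the answers received in period $t$, scaled to integrate to $\Pr(\tau_i=t)$. Under the conditions below,
$$p_t(h_t(w))\det Dh_t(w)=\pi(w)s_t(w)\equiv q_t(w).\tag{1}$$
All of $h_t$, $\pi$, and $s_t$ are unknown.

### 2.2 Time Effect Identification Assumptions

We first restrict how answers change.

**Condition 1 (Rank Similarity):** $Y_{it}=h_t(W_{it})$ as above, and the joint distribution of $(W_{it},\tau_i)$ is the same for all $t$.

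The name follows Chernozhukov and Hansen (2005). Each answer's distribution may change in location, spread, and shape. The changes need not be related across questions or periods, and an individual's $W_{it}$ may fluctuate.

We next limit the dimension of selection. Fix a known $K$ with $1\le K\le J$.

**Condition 2 (Index Sufficiency):** $s_t(w)=\Psi_t(g(w))$ for unknown functions $\Psi_t$ and an unknown $\mathbb R^K$-valued function $g$.

The condition holds with $K=1$ if response timing is any function of a scalar $g(W_{i1})$ and of shocks independent of $W_{i1}$. This includes the Heckman (1979) model with jointly normal answers and aversion. It also permits delays and overlooked requests. Separate indices for noticing a request and for willingness to answer give $K=2$.

**Condition 3 (Smoothness):** $W_{i1}$ takes values in a product $\mathcal W$ of open intervals, possibly unbounded. The functions $\pi$, $h_t$, $g$, and $\Psi_t$ are smooth, and $\pi$ and $s_t$ are positive on $\mathcal W$.

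Smooth means infinitely differentiable. The overall response rate may be arbitrarily low. Finally, different requests must select differently.

**Condition 4 (Relevance):** For any distinct periods $t_0,\dots,t_l$ with $l\le K$, the gradients of $\log(s_{t_1}/s_{t_0}),\dots,\log(s_{t_l}/s_{t_0})$ are linearly independent on a dense subset of $\mathcal W$.

For $K=1$, this says that no ratio $s_t/s_{t'}$ with $t\ne t'$ is constant on an open set.

A *rival* is any structure $(\tilde h,\tilde\pi,\tilde s)$ that satisfies Conditions 1–4 and generates the same data distribution as the true one. A quantity is *identified* if all rivals agree on it.

Our notion of genericity adapts that of Hunt, Sauer, and Yorke (1992). Let $\phi$ be the standard normal density on $\mathbb R^J$. Given a smooth positive density $\pi_0$ on $\mathcal W$, an integer $d$, and positive weights $\theta=(\theta_\mu)$, define
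$$\pi_\theta\propto e^{a_\theta},\qquad a_\theta(w)=\log\Big(\pi_0(w)+\sum_{\mu}\theta_\mu\,\phi(w-\mu)\Big),\tag{2}$$
where $\mu$ ranges over nonnegative integer vectors with sum at most $d$. A statement holds for *almost every population* if there is a $d$ such that, for every $\pi_0$, it holds at $\pi_\theta$ for Lebesgue-almost all $\theta$. The response mechanism is held fixed as $\theta$ varies, and the null set may depend on it.

### 2.3 Time Effect Identification Proof

**Theorem 1:**

*(a) Suppose $J\ge K+1$ and $T\ge2K+1$. Under Conditions 1–4, for every response mechanism and almost every population, the time effects are identified, whatever they are. So is the distribution of $Y_{it}$ given $\tau_i=r$, for all $t,r\le T$. When it exists, $\mathrm{LAR}_t(r)=\int h_tq_r\big/\int q_r$.*

*(b) Suppose $J=K$ or $T\le2K$. There is a response mechanism on $\mathbb R^J$ satisfying Conditions 2–4 with the following property. Whenever $\pi$ is a finite mixture of normal densities with identity covariance, every value of $\mathrm{LAR}_1(T)$ in $\mathbb R^J$ is attained by a rival.*

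Taking $\pi_0=\phi$ in (2) shows that the conclusion of (a) fails in case (b).

We begin by describing rivals. For itemwise maps $k_1,\dots,k_T$ of $\mathcal W$ into itself, define
$$\lambda_t=\log\pi\circ k_t+\log s_t\circ k_t+\log\det Dk_t.\tag{3}$$
A rival has the same answer supports as the truth, so $k_t=h_t^{-1}\circ\tilde h_t$ is a smooth itemwise bijection of $\mathcal W$, and $k_1$ is the identity. Equation (1) gives $\lambda_t=\log(\tilde\pi\tilde s_t)$. Hence $\lambda_t-\lambda_{t'}=\log(\tilde s_t/\tilde s_{t'})$, and Condition 2 for the rival implies
$$\operatorname{rank}\{\nabla(\lambda_t-\lambda_1):t=2,\dots,T\}\le K\quad\text{at every point of }\mathcal W.\tag{4}$$

Conversely, take smooth itemwise bijections $k_t$ with $k_1$ the identity. Suppose that the differences $\lambda_t-\lambda_{t'}$ are smooth functions of $K$ smooth indices and meet the rank requirement of Condition 4. With $P$ denoting the overall response rate,
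$$\tilde h_t=h_t\circ k_t,\qquad\tilde\pi=\sum_te^{\lambda_t}/P,\qquad\tilde s_t=e^{\lambda_t}/\tilde\pi\tag{5}$$
is then a rival.

We use two lemmas. The first is a standard transversality argument (Golubitsky and Guillemin, 1973). The *$n$-jet* of a function at a point is the list of its derivatives of order at most $n$ there. On $\mathbb R^J$ it has $\binom{n+J}{J}$ entries.

**Lemma 1:**

*(a) If $d\ge m(n+1)$, then at any $\theta$ the directional derivatives of $a_\theta$ with respect to $\theta$ attain any prescribed $n$-jets at any $m$ distinct points of $\mathcal W$.*

*(b) Let $\Gamma(\theta,\xi)$ be a smooth $\mathbb R^b$-valued function on an open set, with $\dim\xi<b$ and with $\partial\Gamma/\partial\theta$ everywhere surjective. For almost all $\theta$, there is no $\xi$ with $\Gamma(\theta,\xi)=0$.*

*Proof.* The directional derivatives are $e^{-a_\theta}\phi$ times arbitrary polynomials of degree at most $d$ in the coordinates $(e^{w_1},\dots,e^{w_J})$. It suffices to prescribe the jets of such a polynomial. Single out one point. For each other point, take an affine function that vanishes there but not at the chosen point, and raise it to the power $n+1$. The product of these powers, multiplied by a suitable polynomial of degree at most $n$, has any desired jet at the chosen point and zero jets at the others. Summing over points proves (a).

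In (b), the implicit function theorem makes $\Gamma^{-1}(0)$ empty or a manifold of dimension $\dim\theta+\dim\xi-b<\dim\theta$. Its projection onto the $\theta$ coordinates is a null set. ∎

When $J>K$, we also have $J\ge2$, so we can fix $n\ge1$ such that
$$\binom{n+J}{J}>TJ(n+2)+\binom{n+K}{K}.\tag{6}$$
Take $d=T(n+1)$. Say that the maps $k_t$ *form $m$ classes* on an open set $O$ if the periods can be partitioned into $m$ classes such that, at each $w\in O$, $k_t(w)=k_{t'}(w)$ exactly when $t$ and $t'$ share a class. The next lemma says that each additional class uses up one of the $K$ dimensions allowed by (4).

**Lemma 2:** *Suppose $J>K$. For almost every population, the following holds for all itemwise $C^{n+1}$ maps $k_t$ that satisfy (4). If they form $m$ classes on a nonempty open set $O$, then $m\le K+1$, and the gradients of the within-class differences $\lambda_t-\lambda_{t'}$ span at most $K+1-m$ dimensions at each point of $O$.*

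*Proof.* Suppose the conclusion fails at $\pi_\theta$. There is then a list $v$ of within-class differences, possibly empty, that has at least $K+2-m$ members and has independent gradients at some point of $O$. By (3), each member has the form $\log(s_t/s_{t'})\circ k_t$, which does not involve $\theta$.

Choose one period from each class, $t_0,\dots,t_{m-1}$, and put $z_l=\lambda_{t_l}-\lambda_{t_0}$. The list $(v,z_1,\dots,z_{m-1})$ has more than $K$ members, so its gradients are dependent everywhere by (4). Let $l\ge1$ be the first index for which the gradients of $(v,z_1,\dots,z_l)$ are dependent throughout $O$. Those of $(v,z_1,\dots,z_{l-1})$ are independent near some $w_0\in O$, so this shorter list has at most $K$ members. Completing it to a local coordinate system shows that
$$z_l-f(v,z_1,\dots,z_{l-1})=0\quad\text{near }w_0\tag{7}$$
for a $C^n$ function $f$ of at most $K$ variables.

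Let $\Gamma$ be the $n$-jet at $w_0$ of the left side of (7). It is a smooth function of $\theta$ and of a vector $\xi$ with two parts:

- the derivatives of orders $0,\dots,n+1$ at $w_0$ of the $mJ$ univariate components of $k_{t_0},\dots,k_{t_{m-1}}$;
- the monomial coefficients of the degree-$n$ Taylor polynomial of $f$ at the relevant point.

Here $\xi$ ranges over the open set on which the first derivatives of the components are positive and the points $x_c=k_{t_c}(w_0)$ are distinct elements of $\mathcal W$. By (6), $\xi$ has fewer entries than $\Gamma$.

The normalizing constant in (2) cancels from all differences, so $\theta$ enters $\Gamma$ only through the $n$-jets of $a_\theta$ at $x_0,\dots,x_l$. The jet at $x_l$ enters only through the term $a_\theta\circ k_{t_l}$ in $z_l$. Lemma 1(a) lets us move this jet freely while holding the others fixed to first order. Composition with $k_{t_l}$ is invertible on jets, so $\partial\Gamma/\partial\theta$ is surjective.

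By Lemma 1(b), equation (7) confines $\theta$ to a null set. There are finitely many choices of the partition, the representatives, the periods defining $v$, and $l$. The union of the corresponding null sets is null. ∎

*Proof of Theorem 1(a).* Take a population for which Lemma 2 applies. This property does not involve the true time effects. Suppose a rival has some $k_t$ different from the identity.

Choose a point $w$ at which the number $m$ of distinct values among $k_1(w),\dots,k_T(w)$ is largest. Then $m\ge2$. Distinct values remain distinct nearby by continuity, and equal values remain equal by maximality. The maps therefore form $m$ classes on a neighborhood $O$.

Discard a smallest class. Since $T\ge2K+1$, at least $K+1$ periods remain. Choose $K+1$ of them, and let $m'\le m-1$ be the number of classes they meet. By Condition 4 for the rival, the gradients of their differences span $K$ dimensions at some point of $O$. Their within-class differences then span
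$$K+1-m'\ge K+2-m$$
dimensions, which contradicts Lemma 2.

Thus $\tilde h_t=h_t$ for all $t$. Equation (1) identifies $q_r$. By Condition 1, $Y_{it}$ given $\tau_i=r$ is distributed as $h_t$ applied to a draw from $q_r/\int q_r$. ∎

*Proof of Theorem 1(b).* Let $E=\mathbb R^K\times\{0\}\subseteq\mathbb R^J$ and $D=\operatorname{diag}(2,3,\dots,J+1)$. Consider the mechanism
$$s_t(w)=\frac{\exp(\beta_t'w)}{2\sum_r\exp(\beta_r'w)},\qquad\beta_t\in E.$$
It satisfies Conditions 2–4 if every collection of at most $K+1$ of the $\beta_t$ is affinely independent. We split the periods into classes $C_0\ni1$ and $C_1\ni T$. We set $k_t(w)=w$ on $C_0$ and $k_t(w)=Dw+c$ on $C_1$, where $c\in\mathbb R^J$ is arbitrary. Within-class differences of the $\lambda_t$ are then affine, with gradients $\beta_t-\beta_{t'}$ on $C_0$ and $D(\beta_t-\beta_{t'})$ on $C_1$.

If $J=K$, take $C_1=\{T\}$ and choose the $\beta_t$ generically in $E$. All differences are functions of the $K$ coordinates of $w$.

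If $J>K$ and $T\le2K$, give each class at most $K$ periods. Let $H_0$ be the subspace of $E$ whose coordinates sum to zero, and let $H_1=D^{-1}(H_0+e_1)$, where $e_1$ is the first unit vector. These are distinct affine hyperplanes of $E$. Choose $\beta_t$ generically in $H_0$ for $t\in C_0$ and in $H_1$ for $t\in C_1$. Within-class gradients lie in $H_0$. All differences are therefore functions of $K$ indices: the $K-1$ coordinates of the projection of $w$ onto $H_0$, and $\lambda_T-\lambda_1$.

To verify generic affine independence in this case, it suffices to give one valid choice for each collection of at most $K+1$ periods. This is immediate within a class. For a collection meeting both classes, first choose points in $H_0\setminus H_1$ and $H_1\setminus H_0$. A proper affine subspace of $E$ containing these two points contains neither hyperplane, so each further point can be chosen outside the affine span of its predecessors.

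It remains to check Condition 4 for (5) in both cases. Among at most $K+1$ periods, the differences from one reference period in each class have constant gradients that are generically independent. If both classes occur, there are at most $K-1$ of these gradients, and one cross-class difference must be added. Its gradient is real analytic. It equals $-(D^2-I)w$ plus a bounded function, because $\nabla\log\pi(w)+w$ and $\nabla\log s_t$ are bounded. It therefore lies outside any given proper subspace on a dense set.

So (5) is a rival. It assigns $\mathrm{LAR}_1(T)$ the value $D^{-1}(\mathrm{LAR}_1(T)-c)$, which ranges over $\mathbb R^J$. ∎

### 2.4 Population Means and Estimation

Theorem 1 recovers the distribution of the data that would have been collected without time effects. Existing corrections can then be applied to it. We record one that retains HEG's probit selection equation but leaves the answer distribution and the index unspecified.

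**Condition 5 (Threshold Selection):** $K=1$ and $\Pr(\tau_i\le t\mid W_{i1}=w)=F(\alpha_t+g(w))$. The thresholds $\alpha_1<\dots<\alpha_T$ are unknown. $F$ is a known smooth distribution function with $F'>0$ and $(\log F)''<0$.

**Theorem 2:** *Suppose $J\ge2$ and $T\ge3$. Among structures satisfying Conditions 1–5, for every response mechanism and almost every population, the population distribution of $Y_{it}$ is identified for every $t$.*

*Proof.* Theorem 1 identifies $h_t$ and $q_t$. The remaining step follows the logic of Sun et al. (2018) and Miao, Li, and Sun (2021). With $z=\alpha_2+g$ and $\Delta=\alpha_2-\alpha_1$,
$$\frac{q_1}{q_1+q_2}=\frac{F(z-\Delta)}{F(z)},\qquad\pi=\frac{q_1+q_2}{F(z)}.\tag{8}$$
The ratio $F(z-\Delta)/F(z)$ is strictly increasing in $z$ and strictly decreasing in $\Delta$. A larger $\Delta$ therefore requires a larger $z(w)$, and so a smaller $\pi(w)$, at every $w$. Only one $\Delta$ makes $\pi$ integrate to one. This determines $z$ and $\pi$, and $Y_{it}$ is distributed as $h_t$ applied to a draw from $\pi$. ∎

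Although the proof of Theorem 1 uses high derivatives, estimation can proceed at the parametric rate. We show this for $(J,K,T)=(2,1,3)$ with answers on bounded scales.

**Condition 6 (Regularity):**

a. $\mathcal W=(0,1)^2$. The functions $\pi$, $s_t$, and $h_{tj}'$ extend smoothly and positively to the closure, and each $h_{tj}$ maps $[0,1]$ onto itself.

b. Neither partial derivative of $u=\log(s_2/s_1)$ vanishes on $[0,1]^2$. Moreover, $\log(s_3/s_1)=G(u)$ for a smooth $G:\mathbb R\to\mathbb R$ that is not affine on any subinterval of the range of $u$.

c. A known constant $B$ bounds $1/h_{tj}'$ and the $C^{15}$ norms of $h_{tj}$ and $G$.

Part (b) holds for the probit whenever neither partial derivative of $g$ vanishes. To see this, let $\nu_t(g)$ be the mean of a $\mathcal N(-g,1)$ variable truncated to $(\alpha_{t-1},\alpha_t]$, with $\alpha_0=-\infty$. Then $du/dg=\nu_1-\nu_2<0$ and $G'=(\nu_3-\nu_1)/(\nu_2-\nu_1)$. This ratio is analytic in $g$, exceeds one, and tends to one as $g\to\infty$. It is therefore nowhere locally constant.

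**Theorem 3:** *Suppose $(J,K,T)=(2,1,3)$ and Conditions 1–4 and 6 hold. Let $M$ be a coordinate of any $\mathrm{LAR}_t(r)$ or, if Condition 5 also holds, of any $\mathbb E[Y_{it}]$. For every response mechanism and almost every population, the estimator $\hat M$ of Appendix A satisfies*
$$\sqrt N(\hat M-M)\xrightarrow{d}\mathcal N(0,\sigma^2),$$
*where $\sigma^2$ is finite and can be estimated consistently.*

Here the density $\pi_0$ in (2) is required to satisfy Condition 6a. The estimator rescales the second and third periods' answers until their density ratios with the first period lie as nearly as possible on a curve. It then removes the first-order bias of that step.

### 2.5 Practical Limits of the Assumptions

**Subject behavior.** Condition 1 rules out responding on dates when one's own transitory shock is unusual. It also rules out time effects that change the copula of the answers, as when tired subjects give the same answer to every question. Condition 2 concerns the answers themselves. A single latent aversion does not guarantee $K=1$, since the answers may carry several dimensions of information about it.

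**The shape of the population.** "Almost every" cannot be replaced by "every" in Theorem 1. Let $\pi$ be $\mathcal N(0,\Sigma)$, with probit selection on $g(w)=\beta'w$ and $\beta\ne0$. Take $k_t(w)=w+c_t\Sigma\beta$ with $c_1=0$. Then $\log\pi\circ k_t-\log\pi$ is affine in $\beta'w$. Each difference $\lambda_t-\lambda_{t'}$ is thus an analytic function of $\beta'w$, nonconstant when the $c_t$ are small, and (5) gives a rival for any $J$ and $T$. The limit in Theorem 3 is pointwise, and we would expect imprecise estimates for populations close to this case.

**Survey design.** A continuous administrative variable can serve as one of the $J$ questions, since knowing that it has no time effect only removes rivals. Our results do not separate calendar effects from direct effects of requests, which move together here. Nor do they say which date's answers are the most accurate.

## 3 Application: Categorical Answers

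HEG study a question with three possible answers, linked to grades and test scores. All but one of their survey terms have at least three requests. They note that late compliers might answer with little effort, in which case their correction would not recover accurate responses. We now give an identification result for data of this form.

Let $A_{it}$ be the categorical answer that subject $i$ would give in period $t$. Let $W_i$ contain $J\ge2$ continuous covariates with no time effects. In place of Condition 1, assume
$$\Pr(A_{it}=y\mid A_{i1}=y',W_i,\tau_i)=\Lambda_t(y,y'),\tag{9}$$
where $\Lambda_1=I$ and the other $\Lambda_t$ are unknown invertible matrices on a finite set of categories. For example, an unknown share of subjects, less than one, may answer uniformly at random at each later date.

Apply Conditions 2–4 with $K=1$ to $\pi(y,w)$ and $s_t(y,w)=\Psi_t(g(y,w))$, where $y$ is the value of $A_{i1}$. Smoothness and gradients refer to $w$ for each $y$. In (2), each $\pi(y,\cdot)$ receives its own weights.

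**Theorem 4:** *Under these assumptions with $T\ge3$, for every response mechanism and almost every population, the matrices $\Lambda_t$ and the distributions of $A_{it}$ given $\tau_i=r\le T$ are identified. If Condition 5 is also imposed, with index $g(y,w)$, the population distribution of each $A_{it}$ is identified.*

*Proof.* View $q_t(\cdot,w)=\pi(\cdot,w)s_t(\cdot,w)$ as a vector indexed by categories. The data reveal $\Lambda_tq_t$, so a rival has $\tilde q_t=Q_tq_t$ with $Q_t=\tilde\Lambda_t^{-1}\Lambda_t$. The columns of $Q_t$ sum to one, so it suffices to show that $Q_t$ is diagonal. We treat periods 2 and 3. The argument is the same for any other pair of later periods.

Fix $y$. For $t=2,3$ and $y'\ne y$, define the functions of $w$
$$v_t=\frac{\tilde q_t(y,\cdot)}{\tilde q_1(y,\cdot)}=\frac{\sum_xQ_t(y,x)\pi(x,\cdot)s_t(x,\cdot)}{\pi(y,\cdot)s_1(y,\cdot)},\qquad\rho_{y'}=\frac{s_3(y',\cdot)}{s_2(y',\cdot)}.$$
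For almost every population, two facts hold for all $Q_2,Q_3$ and all smooth $f$.

1. If $Q_t(y,y')\ne0$, then $v_t-f(\rho_{y'})$ does not vanish identically on any open set.
2. If $v_3=f(v_2)$ on an open set, then $Q_3(y,y')\rho_{y'}-Q_2(y,y')f'(v_2)=0$ there.

To prove them, let $\Gamma$ be the $n$-jet at $w_0$ of $v_t-f(\rho_{y'})$ or of $v_3-f(v_2)$, respectively. The vector $\xi$ consists of $w_0$, row $y$ of each matrix, and the $n+1$ coefficients of a Taylor polynomial of $f$. Since $J\ge2$, it has fewer entries than $\Gamma$ for large $n$. Perturb the weights of $\pi(y',\cdot)$. The first function changes by the perturbation times a nonvanishing function. The second changes by the perturbation times a positive multiple of the expression in fact 2. Wherever that expression is nonzero at $w_0$, the derivative is again surjective. Lemma 1, with $d\ge n+1$, gives both facts.

Neither $v_2$ nor $v_3$ is constant on an open set. This follows from fact 1 if the relevant row has a nonzero off-diagonal entry. Otherwise $v_t$ is a positive multiple of $s_t(y,\cdot)/s_1(y,\cdot)$, and Condition 4 applies. The rival's single index makes the two gradients parallel. Hence $v_3=f(v_2)$ with $f'\ne0$ on some open set.

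By fact 2, $Q_2(y,y')$ and $Q_3(y,y')$ are both zero or both nonzero. If they are nonzero, $\rho_{y'}$ is a constant multiple of $f'(v_2)$. At a point where $\nabla\rho_{y'}\ne0$ we must have $f''(v_2)\ne0$, so $v_2$ is locally a smooth function of $\rho_{y'}$. This contradicts fact 1.

Thus $Q_t=I$, which identifies $\Lambda_t$ and $q_t$. Equation (9) gives the complier distributions. The argument from (8), summing over $y$ as well as integrating over $w$, gives the last claim. ∎

Applying the theorem to HEG's survey would require treating grades and test scores as continuous. We have not analyzed those data.

## 4 Conclusion

A common schedule of requests can distinguish selection from time effects when time acts on each answer separately and selection has lower dimension than the questionnaire. Under our conditions, $K+1$ continuous questions and $2K+1$ requests are exactly what is needed to guarantee this for every response mechanism and almost every population. A known selection link extends the conclusion to nonrespondents. In the regular case with two questions and three requests, means can be estimated at the parametric rate.

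The guarantee excludes special populations, including the linear normal model. We have not studied the estimator's performance in finite samples, and inference that remains valid near the excluded populations is an open problem.

## Appendix A: The Estimator and Proof of Theorem 3

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2([0,1]^2)$, and $\mathcal I$ for the range of $u$. Constants $C$ may depend on $B$ and on the true structure. Inequality (6) holds with $n=13$. Define
$$q_t[p,h]=(p_t\circ h_t)\det Dh_t,\qquad R(q,G)=\log(q_3/q_1)-G(\log(q_2/q_1)).$$
The residual $R$ vanishes at the truth. Let $(\gamma_1,\gamma_2,\gamma_3)=(G'(u)-1,\,-G'(u),\,1)$.

Replacing $h_t$ by $h_t\circ(\mathrm{id}+V_t)$ and $G$ by $G+\chi$ changes the residual, to first order, by
$$Lv=\sum_{t=2,3}\gamma_t\frac{\operatorname{div}(q_tV_t)}{q_t}-\chi(u),\qquad v=(V,\chi).$$
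Here $V_1=0$ and $V_t(w)=(V_{t1}(w_1),V_{t2}(w_2))$. Let $\mathcal H$ be the Hilbert space of such $v$ in which each $V_{tj}$ is absolutely continuous and vanishes at $0$ and $1$, with
$$\|v\|_{\mathcal H}^2=\sum_{t,j}\|V_{tj}'\|^2+\|\chi(u)\|^2<\infty.$$

### A.1 Stability

We show that, for almost every population,
$$\|v\|_{\mathcal H}\le C\|Lv\|\quad\text{for all }v\in\mathcal H.\tag{A.1}$$

Let $\zeta\ge0$ be smooth, nonzero, and compactly supported in $(0,1)$. Put $\bar\gamma=(\gamma_2,\gamma_3)^\top$ and $V_{\cdot1}=(V_{21},V_{31})^\top$. Multiplying $Lv$ by $\zeta(w_2)\bar\gamma$ and integrating over $w_2$ gives
$$\Big(\int\zeta\bar\gamma\bar\gamma^\top dw_2\Big)V_{\cdot1}'+Z\,V_{\cdot1}+\mathcal Kv=\int\zeta\bar\gamma\,Lv\,dw_2,\tag{A.2}$$
where $Z(w_1)$ is a smooth matrix and $\mathcal Kv$ collects the terms in $V_{22}$, $V_{32}$, and $\chi$. By Condition 6b, $G'(u)$ is nonconstant on every vertical segment. The leading matrix is therefore invertible for every $w_1\in[0,1]$.

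The operator $\mathcal K$ is bounded from $\mathcal H$ into $C^l[0,1]$ for every $l$. For the terms in $V_{t2}$, the variable $w_1$ appears only in smooth coefficients. For the term in $\chi$, change variables from $w_2$ to $u$. This gives an integral of $\chi$ against a smooth kernel supported over a compact subset of the interior of $\mathcal I$. On that subset, the $L^2$ norm of $\chi$ is at most $C\|\chi(u)\|$. An identity like (A.2) also holds with the coordinates exchanged.

Suppose $Lv=0$. By (A.2) and its counterpart, the components of $V$ solve linear differential equations with smooth coefficients and forcing, so they are smooth. Then $\chi$ is smooth in the interior of $\mathcal I$. The population enters $Lv$ only through
$$X\cdot\nabla a_\theta,\qquad X=V_3-G'(u)V_2.$$
If $V\ne0$, then $X(w_0)\ne0$ at some interior point, because $G'(u)$ varies along every horizontal and vertical segment.

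Let $\Gamma$ be the $n$-jet of $Lv$ at $w_0$. Besides $\theta$, it depends on $w_0$, the $(n+1)$-jets of the four components of $V$, and the $n$-jet of $\chi$. For $n=13$, these are $76$ numbers, while $\Gamma$ has $105$ entries. In local coordinates that make $X$ a coordinate vector field, we see that $a\mapsto X\cdot\nabla a$ maps $(n+1)$-jets onto $n$-jets. Lemma 1 therefore excludes $V\ne0$ for almost every population. Then $\chi(u)=0$ as well, so $L$ is injective.

If (A.1) failed, there would be unit vectors $v^{(k)}$ with $Lv^{(k)}\to0$. Injectivity makes them converge weakly to zero. By compactness, $V^{(k)}\to0$ and $\mathcal Kv^{(k)}\to0$ uniformly. Identity (A.2) and its counterpart then show that the derivatives of $V^{(k)}$ tend to zero in $L^2$. The definition of $L$ gives $\chi^{(k)}(u)\to0$ in $L^2$, a contradiction.

### A.2 A Preliminary Estimator

Split the sample in half. From the first half, form density estimates with $\|\hat p_t-p_t\|_{C^1}=O_p(N^{-2/5})$. The densities are smooth, so boundary-corrected kernel estimators of sufficiently high order attain this rate. The estimates are positive with probability tending to one.

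Let $\mathcal B$ be the set of pairs $(\tilde h,\tilde G)$ that obey Condition 6c, where $\tilde h_1$ is the identity and each $\tilde h_{tj}$ is an increasing bijection of $[0,1]$. Choose $(\hat h,\hat G)$ to minimize $\|R(q[\hat p,\tilde h],\tilde G)\|$ over $\mathcal B$ to within $1/N$. Replacing $\hat p$ by $p$ changes this criterion uniformly by $O_p(N^{-2/5})$. Hence
$$\|R(q[p,\hat h],\hat G)\|=O_p(N^{-2/5}).$$

For a member of $\mathcal B$, put $V_t=h_t^{-1}\circ\tilde h_t-\mathrm{id}$, $\chi=\tilde G-G$, and $\varepsilon=\|v\|_{\mathcal H}$. We claim that $\varepsilon\to0$ along any sequence whose population residual tends to zero.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging in $C^{14}$ on compact sets. The limit has zero residual, so its maps $k_t=\mathrm{id}+V_t$ satisfy (4). If they were not all the identity, they would form two or three classes on an open set. Lemma 2 excludes three. With two, it makes some $\log(s_t/s_{t'})\circ k_t$ locally constant, contrary to Condition 4. Thus $V=0$ in the limit, and $\chi=0$ on $\mathcal I$. This proves the claim.

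The Gagliardo–Nirenberg inequality on the square (Nirenberg, 1959) states that $\|f\|_{C^2}\le C\|f\|^{13/16}\|f\|_{C^{15}}^{3/16}$. Apply it to $V$ and $\chi(u)$. Since $|\nabla u|$ is bounded below and $\varepsilon$ is bounded,
$$\|V\|_{C^2}+\|\chi\|_{C^1(\mathcal I)}\le C\varepsilon^{3/4}.$$
Taylor expansion then gives $\|R(q[p,\tilde h],\tilde G)-Lv\|\le C\varepsilon^{3/2}$. By (A.1),
$$\varepsilon\le C\|R(q[p,\tilde h],\tilde G)\|+C\varepsilon^{3/2}.$$
Together with the claim, this shows that the estimator has $\varepsilon=O_p(N^{-2/5})$. With $\hat q=q[\hat p,\hat h]$,
$$\|\hat h-h\|_{C^2}+\|\hat G-G\|_{C^1(\mathcal I)}+\|\hat q-q\|_{C^1}=O_p(N^{-3/10}).\tag{A.3}$$
Second derivatives of $\hat G-G$ are bounded, so its bound extends to the range of $\hat u=\log(\hat q_2/\hat q_1)$.

### A.3 Bias Correction

Each target is a function $M(h,q)$ that is smooth in the supremum norm near the truth. For local average responses this is immediate. For population means, apply the implicit function theorem to (8), first to solve for $z$ and then to solve $\int\pi=1$ for $\Delta$. Both derivatives are nonzero under Condition 5. In either case the derivative in $q$ has the form $\sum_t\langle m_t,\delta q_t\rangle$, where the continuous functions $m_t$ depend smoothly on $(h,q)$.

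The derivative of the target in the direction $v$ is the bounded linear functional
$$c(v)=\partial_hM\big[(Dh_t\,V_t)_t\big]+\sum_t\langle m_t,\operatorname{div}(q_tV_t)\rangle.$$
By (A.1), the range of $L$ is closed and contains a unique $\omega$ with $\langle\omega,Lv\rangle=c(v)$ for all $v$.

Define $\hat L$, $\hat c$, $\hat\gamma_t$, and $\hat m_t$ by substituting the preliminary estimates. Let $|v|_*$ be the sum of $\|V\|_{C^1}$, the supremum of $|\chi|$ on $\mathbb R$, and the Lipschitz constant of $\chi$. Following the idea of Javanmard and Montanari (2014), let $\hat\omega$ be the function of least $L^2$ norm satisfying
$$|\langle\hat\omega,\hat Lv\rangle-\hat c(v)|\le N^{-1/4}|v|_*\quad\text{whenever }|v|_*<\infty.\tag{A.4}$$
By (A.3), $\|(\hat L-L)v\|+|\hat c(v)-c(v)|\le O_p(N^{-3/10})|v|_*$ uniformly in $v$. With probability tending to one, $\omega$ is therefore feasible and $\|\hat\omega\|\le\|\omega\|$.

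It also follows that $\langle\hat\omega-\omega,Lv\rangle\to_p0$ for a dense set of $v$. Since $\omega$ lies in the range of $L$, we get $\langle\hat\omega,\omega\rangle\to_p\|\omega\|^2$. Combined with the norm bound, this gives $\|\hat\omega-\omega\|\to_p0$.

Put $\hat\psi_t=\hat m_t-\hat\omega\hat\gamma_t/\hat q_t$. For a subject in the second half, let $\hat U_i=\hat\psi_{\tau_i}(\hat h_{\tau_i}^{-1}(Y_{i\tau_i}))$, with $\hat U_i=0$ for nonrespondents. Define
$$\hat M^{(1)}=M(\hat h,\hat q)-\langle\hat\omega,R(\hat q,\hat G)\rangle-\sum_t\langle\hat\psi_t,\hat q_t\rangle+\operatorname{mean}(\hat U_i).$$
Set it to zero if any step is undefined, which has probability tending to zero. Exchange the halves to obtain $\hat M^{(2)}$, and let $\hat M$ be their average, as in Chernozhukov et al. (2018).

To evaluate the bias, let $\bar q=q[p,\hat h]$ and $\hat V_t=\hat h_t^{-1}\circ h_t-\mathrm{id}$. Let $\hat\chi$ equal $G-\hat G$ on the range of $\hat u$, extended continuously by constants outside it. Then $\hat v=(\hat V,\hat\chi)$ has $|\hat v|_*=O_p(N^{-3/10})$. Taylor expansion and (A.3) give, uniformly on the square,
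$$\begin{aligned}
q_t&=\bar q_t+\operatorname{div}(\hat q_t\hat V_t)+O_p(N^{-3/5}),\\
M(h,q)&=M(\hat h,\hat q)+\sum_t\langle\hat m_t,\bar q_t-\hat q_t\rangle+\hat c(\hat v)+O_p(N^{-3/5}),\\
0&=R(\hat q,\hat G)+\sum_t\hat\gamma_t(\bar q_t-\hat q_t)/\hat q_t+\hat L\hat v+O_p(N^{-3/5}).
\end{aligned}$$
The first line expands $q=q[\bar q,\mathrm{id}+\hat V]$ and uses $\|\bar q-\hat q\|_{C^1}=O_p(N^{-2/5})$. The second and third insert it into expansions of $M$ and of the identity $R(q,G)=0$.

By (A.4), $\hat c(\hat v)=\langle\hat\omega,\hat L\hat v\rangle+O_p(N^{-11/20})$. Substituting the third line into the second yields
$$M=M(\hat h,\hat q)-\langle\hat\omega,R(\hat q,\hat G)\rangle+\sum_t\langle\hat\psi_t,\bar q_t-\hat q_t\rangle+o_p(N^{-1/2}).$$
Given the first half, $\hat U_i$ has mean $\sum_t\langle\hat\psi_t,\bar q_t\rangle$. So $\hat M^{(1)}-M$ equals the centered sample mean of $\hat U_i$, up to $o_p(N^{-1/2})$.

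Define $U_i$ in the same way from the true functions. It has finite variance because $\omega\in L^2$ and the $q_t$ are bounded above and away from zero. We have $\hat\psi_t\to_p\psi_t$ in $L^2$ and $\hat h_t\to_ph_t$ in $C^1$, with Jacobians bounded above and below. Approximating $\psi_t$ by continuous functions shows that the conditional mean of $(\hat U_i-U_i)^2$ tends to zero in probability. Chebyshev's inequality, applied to each half, gives
$$\sqrt N(\hat M-M)=\frac1{\sqrt N}\sum_{i=1}^N(U_i-\mathbb EU_i)+o_p(1).$$
The central limit theorem applies with $\sigma^2=\operatorname{Var}(U_i)$. The same mean-square convergence makes the sample variance of the $\hat U_i$ consistent for $\sigma^2$. ∎
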